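# The Cost of an Unknown Correlation Structure in Generalized Distributed Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized distributed compressive sensing (GDCS), each of $J$ sensors observes a sum of sparse components, and each component is shared by a subset of the sensors. Park, Hwang, Yang and Kim asked whether a practical decoder that does not know these subsets can match an oracle that does, when there are many components. They conjectured that components interfere with each other even without noise. We study $\lambda$ random components of sparsity $K$, each shared by a constant fraction of the sensors, under Gaussian measurements. Up to logarithms, the oracle saves a factor $J$ over separate recovery. We give a polynomial-time blind decoder that recovers the signals exactly and saves the factor
$$\min\{J,\ K,\ \sqrt{J\max(1,K/\lambda)}\}$$
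whenever $\lambda\ge K$, $\lambda^2\lesssim J$ or $\lambda K\lesssim J^2$. We prove that no decoder of polylogarithmic degree saves more, even from noiseless data. The proof rests on a new cumulant bound for noiseless Gaussian measurements of an arbitrary random ensemble. Finally, we show that the interference is caused by the Gaussian matrices: it disappears when half of their rows are restricted to a common window.

## I. Introduction

A vector in $\mathbb R^N$ with $K$ nonzero entries can be recovered efficiently from about $K\log N$ random linear measurements [2], [3]. Distributed compressive sensing (DCS) [4] applies this to sensors that compress their signals separately and are decoded together. A component common to all sensors then has to be paid for only once. Duarte *et al.* [5] found the noiseless measurement region of this model to within one measurement per sensor, using an enumerative decoder. Haghighatshoar [6] obtained optimal rates efficiently for a fixed number of terminals with a known distribution.

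Park *et al.* [1] introduced GDCS, which also allows *partial common information*, seen by only some of the sensors. The decoder must now find out which sensors share what. The search proposed in [1] was evaluated by simulation. It matched the oracle decoder for one partial common component, but fell behind for several. The authors conjectured that the components act as interference to one another although there is no noise. They also had to assume that each component is seen by sufficiently many sensors. They left open how to approach the oracle when the number of components is large.

Existing lower bounds do not settle this question. The known gap for mixtures of two sparse regressions requires the two signals to cancel, and it vanishes for generic signals [7], [8]. For Gaussian mixtures, Even, Giraud and Verzelen [9] and Carpentier and Verzelen [10] determined low-degree thresholds for clustering. If signal indices are viewed as points and sensors as coordinates, our square-root term is the analogue of the threshold in [9]. However, these results, like the general bounds of Schramm and Wein [11] and their refinement [12], rely on independent noise in the observations. In GDCS there is none. What looks like noise is the other components, and a decoder could in principle cancel them.

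This paper makes four contributions.

∘ We prove a low-degree lower bound for estimation from *noiseless* Gaussian measurements, valid for an arbitrary prior (Theorem 2).

∘ We use it to prove the interference conjecture of [1] for all low-degree decoders (Theorem 3).

∘ We give a polynomial-time blind decoder with exact recovery (Theorem 4). It matches the converse up to logarithms in the ranges listed in Corollary 1. With very many components, a component must be seen by more than $\sqrt J$ sensors to be of any use.

∘ We show that a simple change of the measurement matrices removes the interference for every number of components (Theorem 5).

Section II collects standard tools and Section III defines the model. Section IV states the measurement bounds and Section V the algorithms. Section VI compares the decoders and Section VII concludes. The proofs are in the Appendix.

## II. Compressive Sensing Background

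Let $\ell=\lceil\log^2(NJ)\rceil$. All limits are taken as $NJ\to\infty$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $(NJ)^{-\omega(1)}$. The letter $C$ denotes absolute constants. For vectors and arrays, $\|\cdot\|$ is the Euclidean norm. Running times count arithmetic operations and linear programs of polynomial size.

We use two facts about Basis Pursuit, $\min\|x'\|_1$ subject to $Ax'=Ax$ [13]. First, it recovers a fixed $s$-sparse vector w.o.p. from $C(s+1)\ell$ Gaussian rows. Second, $x$ is the unique minimizer if $A$ is injective on the support of $x$ and there is a *dual certificate*. This is a vector in the row space of $A$ that equals $\operatorname{sgn}x$ on the support and has entries of modulus below one elsewhere.

Let $R\in\mathbb R^{N\times J}$ have columns $r_j$, and put $|R|=\max_j\|r_j\|$. Given independent standard Gaussian $m\times N$ matrices $\Phi_j$, the *backprojection* $\mathcal B(R)$ has columns $\Phi_j^T\Phi_jr_j/m$.

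**Lemma 1 (Backprojection).** *For fixed $H,R$ and $s\ge2$, the variable $\langle H,\mathcal B(R)-R\rangle$ has mean zero and $L^s$ norm at most $\sqrt2\,s\|H\||R|/\sqrt m$. Its modulus is at most $\ell\|H\||R|/\sqrt m$ w.o.p.*

*Proof.* It is a centered quadratic polynomial in Gaussian variables, with variance at most $2\|H\|^2|R|^2/m$. Apply Gaussian hypercontractivity, then Markov's inequality with $s=\ell/4$. ∎

We also use the Marcinkiewicz–Zygmund inequality. For $s\ge 2$, the average of $n$ independent centered variables with $L^s$ norms at most $b$ has $L^s$ norm at most $Cb\sqrt{s/n}$.

The joint cumulant of $\xi_1,\dots,\xi_t$ is the following sum over partitions $\pi$ of $\{1,\dots,t\}$:
$$\kappa(\xi_1,\dots,\xi_t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}\xi_i. \tag{1}$$
The moduli of its coefficients sum to at most $t^t$. It is multilinear, and it vanishes if its arguments split into two nonempty independent families. The law of total cumulance [14] states that, for any $\sigma$-field $\mathcal F$,
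$$\kappa(\xi_1,\dots,\xi_t)=\sum_\pi\kappa\big(\kappa(\xi_i:i\in B\mid\mathcal F):B\in\pi\big). \tag{2}$$

## III. Joint Sparse Signal Model

Let $\Lambda=\{1,\dots,J\}$. Sensor $j$ has the signal and measurements
$$x_j=\sum_{k:\,j\in\Pi_k}z_k+z_{i_j},\qquad y_j=\Phi_jx_j. \tag{3}$$
Here $z_1,\dots,z_\lambda$ are the partial common components, $\Pi_k\subseteq\Lambda$ is the set of sensors that see $z_k$, and $z_{i_j}$ is the innovation. The matrices $\Phi_j\in\mathbb R^{M\times N}$ have independent standard Gaussian entries. We write $X=[x_1\cdots x_J]$, and $(\Phi,Y)$ for all the matrices and measurements.

As in the experiments of [1], the supports, amplitudes and sensor sets are random.

**Definition 1 (Random GDCS ensemble).** Let $K\ge1$, $\lambda K\le N$, $0\le K_0\le N$ and $1/\lambda\le p\le0.9$. The following choices are independent.

∘ Each index $n$ receives a label $k(n)$. It equals each of $1,\dots,\lambda$ with probability $K/N$, and is $0$ otherwise.

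∘ The entry $z_k(n)$ is standard Gaussian if $k(n)=k$, and zero otherwise.

∘ The indicators $b_{jk}=1\{j\in\Pi_k\}$ are Bernoulli($p$).

∘ Each $z_{i_j}(n)$ is standard Gaussian with probability $K_0/N$, and zero otherwise.

Innovations may overlap anything. The partial common components have disjoint supports. Independently drawn supports would also be disjoint, with probability $1-O(\lambda^2K^2/N)$. We include no full common component. Put
$$\theta=\sum_kz_k,\qquad q=p(1-p),\qquad \rho=pJ,\qquad K_s=p\lambda K,\qquad J_e=\rho^2/J.$$
Thus $\rho$ is the mean size of a sensor set, and $K_s$ is the mean sparsity of the shared part of one signal. Bernstein's inequality gives, w.o.p. and for all $j,k$,
$$\|\theta\|_\infty^2\le\ell,\quad \|z_k\|_0+\|z_k\|^2\le C\ell K,\quad \sum_kb_{jk}\le C\ell p\lambda,\quad \|z_{i_j}\|_0+\|z_{i_j}\|^2\le C\ell(1+K_0). \tag{4}$$

A decoder is *blind* if it knows only $(\Phi,Y)$ and the scalar parameters of the model.

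**Definition 2 (Gain).** A decoder attains gain $g\ge1$ if it returns $X$ exactly w.o.p. whenever
$$M\ge\ell^{25}\,(1+K_0+K_s/g). \tag{5}$$

We have not optimized logarithmic factors. By (4), separate Basis Pursuit attains every gain $g\le\ell^{21}$. Recovery is also trivial from $N$ Gaussian rows. In the achievability proofs we therefore assume
$$g>\ell^{21},\qquad K_0\le\ell^{-24}N. \tag{6}$$

## IV. Theoretical Bound on the Required Number of Measurements

### A. Known correlation structure

The oracle decoder of [1] knows the sets $\Pi_k$ and solves a weighted $\ell_1$ problem. We use the weights
$$\min\ \sqrt\rho\sum_k\|z_k'\|_1+\sum_j\|z_{i_j}'\|_1\quad\text{s.t.}\quad y_j=\Phi_j\Big(\sum_{k:\,j\in\Pi_k}z_k'+z_{i_j}'\Big),\quad j\in\Lambda. \tag{7}$$

**Theorem 1 (Achievable, known structure).** *Given $\Pi_1,\dots,\Pi_\lambda$, the gain $\max(1,\rho)$ is attained in polynomial time. Under (6), it is attained by (7).*

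Since $K_s/\rho=\lambda K/J$, this is optimal up to logarithms. Exact recovery needs at least as many measurements as there are continuous degrees of freedom.

A blind decoder with unlimited time attains the same gain by the cross-validation argument of [5]. It sets aside one row per sensor, solves (7) for every possible structure, and keeps a solution that agrees with the rows set aside. A wrong ensemble passes this test with probability zero. Any loss due to blindness is therefore computational.

### B. A converse for arbitrary ensembles

**Definition 3 (Degree of a decoder).** Let $\mathcal P_\Delta$ be the space of polynomials of degree at most $\Delta$ in the entries of $(\Phi,Y)$. A decoder has degree $\Delta$ if each entry of its output lies in $\mathcal P_\Delta$.

Polylogarithmic degree is a standard proxy for efficient noise-tolerant estimation [11]. It covers, for example, a logarithmic number of power iterations on a matrix with entries of bounded degree.

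**Definition 4 (Cumulant norms).** Let $X$ be any random ensemble that is independent of $\Phi$, has finite moments, and satisfies $\mathbb Ex_j=0$ and $\mathbb E\|x_j\|^2=1$. Define
$$X_{(j,n)}=x_j(n)\quad(1\le n\le N),\qquad X_{(j,0)}=(\|x_j\|^2-1)/2.$$
Let $\kappa_{j,r}$ be the Euclidean norm of the array $\kappa(X_{(j,n)},X_{a_1},\dots,X_{a_r})$, indexed by $0\le n\le N$ and $a_1,\dots,a_r\in\Lambda\times\{0,\dots,N\}$.

**Theorem 2 (Converse, arbitrary prior).** *Suppose that*
$$\varepsilon_\Delta:=\max_j\sum_{r=1}^{\Delta}\frac{(8\Delta\sqrt M)^r}{r!}\,\kappa_{j,r}\le\frac16 .$$
*Then every decoder of degree $\Delta$, given the noiseless measurements $y_j=\Phi_jx_j$, satisfies $\mathbb E\|\hat x_j-x_j\|^2\ge1-3\varepsilon_\Delta$ for all $j$.*

The use of cumulants follows [11], where the added noise provides a lower bound on the second moment of a polynomial. We replace the noise by an induction on the degree. If polynomials of degree $d$ cannot estimate $X$, then polynomials of degree $d+1$ are insensitive to perturbations of the data. Insensitive polynomials, in turn, cannot estimate $X$.

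### C. Unknown correlation structure

Define
$$\bar g=\min\Big\{K,\ \max\Big\{1,\ \frac K{p\lambda},\ \sqrt{J_e\max(1,K/\lambda)}\Big\}\Big\}. \tag{8}$$

**Theorem 3 (Converse, unknown structure).** *There is an absolute constant $c_0>0$ with the following property. Let $\Delta\ge1$ and $0<\gamma\le1$, and suppose that*
$$M\le\frac{c_0\gamma^2}{\Delta^{12}\ell}\cdot\frac{K_s}{\bar g}. \tag{9}$$
*Then, in the random GDCS ensemble, every decoder of degree $\Delta$ satisfies*
$$\mathbb E\|\hat x_j-x_j\|^2\ge(1-\gamma-o(1))(1-p)K_s\qquad\text{for all }j.$$
*This holds even if its coefficients depend on $\theta$ and on all the innovations.*

The estimate $p\theta+z_{i_j}$ ignores the measurements and has error exactly $(1-p)K_s$. So below (9) the measurements are essentially useless to a low-degree decoder, even when only the correlation structure remains to be found.

Theorem 3 is unconditional for its class of decoders, but it is not a lower bound for all polynomial-time algorithms. Lattice reduction can exploit data of very high precision in related problems [15], and it lies outside this class. The theorem remains true when independent Gaussian noise is added to $Y$, because averaging a decoder over the noise increases neither its degree nor its error.

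## V. Signal Detection With Correlation Search

### A. Gaussian matrices

Define
$$g^*=\max\Big\{1,\ \min\Big\{K,\ J_e,\ \sqrt{J_e\max(1,K/\lambda)}\Big\}\Big\}. \tag{10}$$

The search in [1] removes sensors from a candidate set. Ours first groups the *indices* into components, and reads off the sensor sets afterwards. Across sensors, the shared parts of the signals have covariance $q\sum_kz_kz_k^T$. Multiplying by an estimate of this matrix spreads one index over its whole component, but also leaks into the other components. Entrywise squaring suppresses the leakage.

The covariance estimate uses two independent batches of rows, as in [16]. The squaring is a form of the tensor power method [17]. Set
$$\nu=\frac{g^*}{\ell^{16}},\qquad\alpha=\frac{\ell^3}{\sqrt{J_e}},\qquad\eta_0=2\alpha\sqrt\nu,\qquad K'=K\,\mathbb E[\xi^2\,1\{1\le\xi\le2\}],$$
where $\xi$ is standard Gaussian. Let $R^*$ be the least nonnegative integer with $2^{-R^*}\eta_0\le\lambda^{-1/2}$.

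**Algorithm 1.**

0: Split the rows of each sensor into four batches of $m=\lfloor M/4\rfloor$ rows. Let $G_j^{(1)},\dots,G_j^{(4)}$ be the resulting backprojections of $x_j$. Form $\ell^2$ disjoint groups of sensors, each consisting of $J'=\lfloor J/(2\ell^2)\rfloor$ pairs.

1: Summing over the first group, let
$$S=\Big\{n:\ 1\le\frac1{2pJ'}\sum_jG_j^{(1)}(n)\le2\Big\}.$$

2: For each other group, sum over its pairs to form the following matrix, restricted to $S\times S$:
$$\hat\Sigma=\frac1{2qJ'}\sum_{(j,j')}\big(G_j^{(2)}-G_{j'}^{(2)}\big)\big(G_j^{(3)}-G_{j'}^{(3)}\big)^T-\frac{K_0}{qN}I .$$
An *update* maps $v$ to $\hat\Sigma v/K'$, using a group not yet used in the current run.

3: For each $n\in S$, make the following run from $v=e_n$.

- (a) If $K>\ell^{20}\lambda$, repeat $R^*$ times: apply $\ell$ updates, then replace $v$ by the entrywise product of two separate updates of $v$. After these repetitions, apply $\ell$ more updates.
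- (b) In every case, apply one last update and output $\{n':v(n')\ge\frac14\max v\}$.

4: For each distinct output $\hat S$, let $\hat\Pi$ be the set of sensors $j$ for which the average of $G_j^{(4)}$ over $\hat S$ is at least $1/2$.

5: Solve (7) with the sets $\hat\Pi$.

**Theorem 4 (Achievable, unknown structure).** *Suppose that*
$$\lambda\ge K\quad\text{or}\quad\lambda^2\le J_e\quad\text{or}\quad\lambda K\le J_e^2. \tag{11}$$
*Then a blind polynomial-time decoder attains the gain $g^*$. Under (5) and (6) with $g=g^*$, Algorithm 1 recovers $X$ and every set $\Pi_k$ exactly w.o.p.*

If $K\le J_e$, condition (11) holds for every $\lambda$.

### B. Windowed matrices

Suppose now that each sensor sets half of its rows to zero outside the window
$$W=\{n\le N:\ n\le\lceil\ell^2N/K\rceil\}.$$
This requires no communication between the sensors.

**Theorem 5 (Achievable, unknown structure, windowed matrices).** *With these matrices, a blind polynomial-time decoder attains the gain $\max\{1,\min(K,\rho)\}$, for all values of the parameters.*

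The window holds only a few indices of each component. Every signal can therefore be recovered separately on it, and those few indices reveal the sensor sets.

## VI. Comparison of the Decoders

**Corollary 1 (Threshold for blind decoding).** *Assume that either*

*(i) $p$ is a fixed constant and (11) holds, or*

*(ii) $p$ is arbitrary and $p\lambda\ge K$.*

*Then, up to polylogarithmic factors, $1+K_0+K_s/g^*$ Gaussian measurements per sensor suffice for blind recovery in polynomial time. With fewer, either exact recovery is impossible for every decoder, or all decoders of polylogarithmic degree fail as in Theorem 3.*

*Proof.* Sufficiency is Theorem 4. Counting degrees of freedom shows that the terms $K_0$ and, in case (i), $\lambda K/J$ are necessary. In case (i) with $K/\lambda>J$ we have $g^*\asymp J$, so counting is enough. In case (i) with $K/\lambda\le J$ we have $K/\lambda\le\sqrt{JK/\lambda}$, hence $\bar g\asymp g^*$. In case (ii), $\bar g=g^*=\max\{1,\min(K,\rho/\sqrt J)\}$. Theorem 3 applies in the last two cases. ∎

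For fixed $p$, the table lists the measurements per sensor in addition to $K_0$, without logarithms. The second row assumes (11).

| Decoder | Measurements per sensor |
|---|---|
| Separate recovery | $\lambda K$ |
| Blind and efficient, Gaussian matrices | $\lambda+\lambda K/J+\lambda\sqrt{K\min(K,\lambda)/J}$ |
| Blind and efficient, windowed matrices | $\lambda+\lambda K/J$ |
| Oracle, or blind exhaustive search | $1+\lambda K/J$ |

The square-root term is the interference conjectured in [1]. For $K\ge J$, the gain $g^*$ has the order $J$ of the oracle as long as $\lambda\lesssim K/J$. It then decays like $\lambda^{-1/2}$, until it reaches $\sqrt J$ at $\lambda=K$.

For example, take $K=\lambda=J$. Separate recovery uses $J^2$ measurements per sensor, and the threshold for blind decoding with Gaussian matrices is $J^{3/2}$. The oracle and the windowed decoder use $J$.

Case (ii) quantifies the other assumption of [1]. With that many components, blindness reduces the gain from $\rho$ to at most $\max(1,\rho/\sqrt J)$. Components seen by fewer than $\sqrt J$ sensors then give low-degree decoders no polynomial advantage over separate recovery.

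## VII. Conclusions

We have determined, up to logarithms and in the ranges of Corollary 1, what it costs not to know the correlation structure in GDCS. With Gaussian matrices, the oracle's gain can be attained efficiently only up to a critical number of components, unless a decoder outperforms all low-degree polynomials. With windowed matrices and $K\ge\rho$, it can be attained for any number of components.

Two parameter ranges remain open. Outside (11) we have no matching algorithm, and the results of [10] suggest that a further term appears there. For $p\to0$ with $p\lambda<K$, the bounds $\bar g$ and $g^*$ can differ. We have also not treated overlaps between partial common components.

## Appendix

### A. Proof of Theorem 1

We use the golfing scheme of Gross [18]. The proof needs only $\rho>\ell^{21}$, $K_0\le\ell^{-24}N$, and $\ell^6(1+K_0+K_s/\rho)$ rows per sensor.

Let $I_n=\{j:z_{i_j}(n)\ne0\}$. By Bernstein's inequality, w.o.p. and for all $n$ and $k\ne k'$,
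$$|\Pi_k|=(1+o(1))\rho,\qquad|\Pi_k\cap\Pi_{k'}|\le(p+o(1))\rho,\qquad|\Pi_k\cap I_n|=o(\rho), \tag{12}$$
and also $\sum_{j\in\Pi_k}\operatorname{sgn}z_{i_j}(n)=o(\sqrt\rho)$. Fix an ensemble that satisfies these bounds and (4).

Problem (7) is Basis Pursuit with the atoms $e_n1_{\Pi_k}^T/\sqrt\rho$ and $e_ne_j^T$. For $k(n)\ne0$, put $Q_n=\Pi_{k(n)}\setminus I_n$. The active atoms are linearly independent. Their span $V$ has an orthogonal basis consisting of the $e_ne_j^T$ with $j\in I_n$ and the $e_n1_{Q_n}^T$. If $P$ is the orthogonal projection onto $V$, then for every $j$
$$\sum_n\|P(e_ne_j^T)\|^2\le\mu:=C\ell^2(1+K_0+K_s/\rho).$$

Let $H\in V$ be the matrix whose inner product with each active atom is the sign of that atom's coefficient. Row $n$ of $H$ equals $\pm1$ on $I_n$, a constant of modulus $(1+o(1))/\sqrt\rho$ on $Q_n$, and zero elsewhere. Hence $|H|^2\le2\mu$. Also, $|\langle H,\psi\rangle|\le p+o(1)\le0.91$ for every inactive atom $\psi$.

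Take $\ell$ batches of $\lceil10^4\ell^2\mu\rceil$ rows, with backprojections $\mathcal B_1,\dots,\mathcal B_\ell$. For a fixed $R_0\in V$, define
$$E_t=\mathcal B_t(R_{t-1})-R_{t-1},\qquad R_t=-PE_t,$$
$$U(R_0)=\sum_{t=1}^\ell\mathcal B_t(R_{t-1})=R_0-R_\ell+\sum_{t=1}^\ell(I-P)E_t .$$
The matrix $U(R_0)$ lies in the row space of the measurement operator. Lemma 1, with the test matrices $P(e_ne_j^T)$, gives $|R_t|\le|R_{t-1}|/100$. With the test matrices $(I-P)\psi$, it gives for every atom $\psi$
$$|\langle\psi,U(R_0)-R_0\rangle|\le0.012\,|R_0|/\sqrt\mu+2\|R_\ell\|.$$

Apply this to $H$ and to each member $V_i$ of an orthonormal basis of $V$. The matrices $PU(V_i)$ are within $\sqrt J\,100^{-\ell}$ of the $V_i$, so they span $V$. The measurement operator is therefore injective on $V$.

Moreover, we can add to $U(H)$ a combination of the $U(V_i)$, with coefficients of total modulus $o(1)$, to make its projection onto $V$ exactly $H$. The result has inner product at most $0.91+0.02+o(1)<1$ in modulus with each inactive atom. It gives the required dual certificate. ∎

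### B. Proof of Theorem 2

Let $\phi_{ji}$ be row $i$ of $\Phi_j$, and let $\phi_{ji}(0)$ denote the measurement $y_j(i)$. We differentiate polynomials formally, treating all the $\phi_{ji}(n)$ with $0\le n\le N$ as separate variables, and then evaluate them at the data. The symbol $\nabla$ refers to all these variables. For an array $f$ of polynomials, put $\|f\|_{L^2}^2=\mathbb E\|f\|^2$.

*An identity.* Define the commuting operators
$$T_{(j,n)}=\sum_{i=1}^M\frac{\partial^2}{\partial\phi_{ji}(n)\,\partial\phi_{ji}(0)},\qquad0\le n\le N.$$
A polynomial $F$ of a centered Gaussian vector with covariance $\Sigma$ has mean $[\exp(\frac12\sum\Sigma_{ab}\partial_a\partial_b)F](0)$. This holds even if $\Sigma$ is singular. Given $X$, the vectors $(\phi_{ji},y_j(i))$ are independent centered Gaussians with covariance
$$\begin{pmatrix}I&x_j\\x_j^T&\|x_j\|^2\end{pmatrix}.$$
Hence $\mathbb E[F\mid X]=\mathbb E_0[\exp(\sum_aX_aT_a)F]$, where under $\mathbb E_0$ all the variables are independent standard Gaussians.

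Let $\mathcal K(T)=\log\mathbb E\exp(\sum_aX_aT_a)$, as a formal power series. Then $\mathbb E[X_a\exp(\sum_bX_bT_b)]=e^{\mathcal K(T)}\partial_a\mathcal K(T)$. Each $T_a$ lowers the degree by two, and $\mathbb EX_a=0$. So for $F\in\mathcal P_{2\Delta}$,
$$\mathbb E[X_aF]=\sum_{r=1}^\Delta\frac1{r!}\sum_{a_1,\dots,a_r}\kappa(X_a,X_{a_1},\dots,X_{a_r})\,\mathbb E[T_{a_1}\cdots T_{a_r}F]. \tag{13}$$

*The induction.* For $0\le d\le\Delta$, consider the following two statements.

- $(\mathrm S_d)$: $\|\nabla f\|_{L^2}^2\le2\Delta\|f\|_{L^2}^2$ for all $f\in\mathcal P_d$.
- $(\mathrm H_d)$: $\mathbb E\|hx_j+v\|^2\ge(1-3\varepsilon_\Delta)(\|h\|_{L^2}^2+\|v\|_{L^2}^2)$ for all $j$, $h\in\mathcal P_d$ and $v\in\mathcal P_d^N$.

Statement $(\mathrm S_0)$ is trivial.

*$(\mathrm S_d)$ implies $(\mathrm H_d)$.* Let $h\in\mathcal P_d$ and $v=(v_0,\dots,v_N)\in\mathcal P_d^{N+1}$. The Cauchy–Schwarz inequality in the row indices gives, pointwise,
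$$\sum_{a_1,\dots,a_r}\|T_{a_1}\cdots T_{a_r}(hv)\|^2\le M^r\|\nabla^{2r}(hv)\|^2 .$$
By the Leibniz rule and repeated use of $(\mathrm S_d)$,
$$\mathbb E\|\nabla^{2r}(hv)\|\le\sum_{s=0}^{2r}\binom{2r}s\|\nabla^sh\|_{L^2}\|\nabla^{2r-s}v\|_{L^2}\le(8\Delta)^r\|h\|_{L^2}\|v\|_{L^2}.$$
Apply (13) with $a=(j,n)$ and $F=hv_n$, sum over $n$, and use Cauchy–Schwarz once more. This yields
$$\Big|\mathbb E\sum_{n=0}^NX_{(j,n)}hv_n\Big|\le\varepsilon_\Delta\|h\|_{L^2}\|v\|_{L^2}. \tag{14}$$
For $v\in\mathcal P_d^N$ we have
$$\mathbb E\|hx_j+v\|^2=\|h\|_{L^2}^2+\|v\|_{L^2}^2+2\mathbb E[X_{(j,0)}h^2]+2\mathbb E[h\langle x_j,v\rangle].$$
Bounding the last two terms by (14) proves $(\mathrm H_d)$.

*$(\mathrm H_d)$ implies $(\mathrm S_{d+1})$ for $d<\Delta$.* Let $f\in\mathcal P_{d+1}$ and fix $X$. After the substitution $y_j=\Phi_jx_j$, the function $f$ is a polynomial of degree at most $\Delta$ in the independent Gaussian entries of $\Phi$. Its gradient in the row $\phi_{ji}$ is $x_j\partial_{y_j(i)}f+\nabla_{\phi_{ji}}f$. By the Hermite expansion, the mean squared gradient of such a polynomial is at most $\Delta$ times its mean square. Averaging over $X$ gives
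$$\sum_{j,i}\mathbb E\big\|x_j\,\partial_{y_j(i)}f+\nabla_{\phi_{ji}}f\big\|^2\le\Delta\|f\|_{L^2}^2 .$$
By $(\mathrm H_d)$ and $\varepsilon_\Delta\le1/6$, the left side is at least $\frac12\|\nabla f\|_{L^2}^2$. This proves $(\mathrm S_{d+1})$.

The theorem follows from $(\mathrm H_\Delta)$ with $h=1$ and $v=-\hat x_j$. ∎

### C. Proof of Theorem 3

Condition on $\theta$ and on the innovations. The labels on the support of $\theta$ are then independent and uniform on $\{1,\dots,\lambda\}$.

Since $M\ge1$, condition (9) forces $K_s\ge\ell/c_0$. With probability $1-o(1)$ we therefore have $\|\theta\|^2\ge(1-o(1))\lambda K$ and $\|\theta\|_\infty^2\le\ell$. Fix such a $\theta$, and put
$$w=\theta/\|\theta\|,\qquad D=\lambda K/(2\ell).$$
Then $\sum_nw_n^{2i}\le D^{-(i-1)}$ for $i\ge1$. Also $qD\ge1$ for small $c_0$, because $q\ge p/10$.

We apply Theorem 2 to $\bar x_j=(x_j-p\theta-z_{i_j})/(\sqrt q\,\|\theta\|)$. Passing from $(\Phi,\Phi_jx_j)$ to $(\Phi,\Phi_j\bar x_j)$ is an invertible linear change of variables, so it preserves degrees. Since $(b-p)^2=q+(1-2p)(b-p)$ for $b\in\{0,1\}$, the variables of Definition 4 are
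$$X_{(j,n)}=\frac{w_n}{\sqrt q}(b_{j,k(n)}-p),\qquad X_{(j,0)}=\frac{1-2p}{2q}\sum_nw_n^2(b_{j,k(n)}-p). \tag{15}$$

Consider $t=r+1\ge2$ pairs $(j_i,n_i)$, with each $n_i$ in the support of $\theta$. Suppose they contain $s$ distinct sensors and $d$ distinct indices. Call an index a *leaf* if it occurs exactly once. Let $d_1$ be the number of leaves, and let $d_2=d-d_1$. The cumulant
$$\chi=\kappa\big(b_{j_1,k(n_1)},\dots,b_{j_t,k(n_t)}\big)$$
depends only on the *pattern* of equalities among the $j_i$ and among the $n_i$.

**Lemma 2 (Cumulants of the structure).** *We have $|\chi|\le t^{3t}p^s\lambda^{-(d-1)}$. If $s\ge2$ and $t-d_1<2s$, then $\chi=0$.*

*Proof.* As in [9], apply (2) conditionally on the labels. The conditional cumulant of a block $B$ vanishes unless all its sensors agree. If they agree, it equals $c_{|B|}I_B$. Here $c_i$ is the $i$th Bernoulli($p$) cumulant, and $I_B$ indicates that all indices in $B$ have the same label. By (1), $|c_i|\le p\,i^i$. Thus
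$$\chi=\sum_\pi\Big(\prod_{B\in\pi}c_{|B|}\Big)\,\kappa(I_B:B\in\pi),$$
where the sum has at most $t^t$ terms, each with $|\pi|\ge s$.

View the blocks as hyperedges on the $d$ indices. If this hypergraph is disconnected, the last cumulant vanishes by independence. Suppose it is connected. The product of the $I_B$ over any family of blocks has mean $\lambda^{-\mathrm{rank}}$, where the rank of the family is $d$ minus its number of connected components. Rank is subadditive, and the whole family has rank $d-1$. So (1) gives $|\kappa(I_B:B\in\pi)|\le t^t\lambda^{-(d-1)}$, which proves the bound.

If $s\ge2$ and $t-d_1<2s$, then some block $B$ has at most one position whose index is not a leaf. The conditional probability that $I_B=1$, given all labels except those of the leaves in $B$, is then constant. So $I_B$ is independent of the other indicators, and the cumulant vanishes. ∎

Expand the array of Definition 4 by (15). Split it into pieces according to the pattern and to the set $F$ of positions that carry the coordinate $0$. There are at most $2^tt^{2t}$ pieces.

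Since $j_1=j$ is fixed, the squared norm of a piece is at most $\chi^2J^{s-1}q^{-t}$ times one factor for each distinct index. Suppose an index occupies $e$ positions, of which $f$ lie in $F$. If $f<e$, it is a free index of the array, and its factor is
$$q^{-f}\sum_nw_n^{2(e+f)}\le D^{-(e-1)}.$$
If $f=e$, it is summed inside each entry, and its factor is
$$q^{-e}\Big(\sum_nw_n^{2e}\Big)^2\le D^{-(e-1)}\,q^{-1}(qD)^{-(e-1)} .$$
So a leaf contributes at most $1/q$. Any other index contributes at most $\omega D^{-(e-1)}$, where $\omega=\max\{1,1/(q^2D)\}\le1/q$.

Put $g_0=qD/M$ and $A=D/\lambda^2$. By Lemma 2 and $p\le10q$,
$$M^r\|\text{piece}\|^2\le100\,t^{6t}\,g_0^{-r}J_e^{\,s-1}\,\frac qA\Big(\frac Aq\Big)^{d_1}(A\omega)^{d_2}. \tag{16}$$
Since $p\lambda\ge1$, we have $A\omega\le\max(A,100)$. Let
$$\delta=g_0^{-1}\max\Big\{A/q,\ \sqrt{\max(1,J_e)\max(A,100)}\Big\}.$$
We claim that (16) is at most $100t^{6t}\delta^r$ for every nonzero piece.

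- If $d_2=0$, then $d_1=t$, and $s=1$ by Lemma 2. The claim is immediate.
- If $d_2\ge1$, use $(q/A)A\omega\le1$ to remove one factor $A\omega$. By Lemma 2, $t-d_1\ge2\max(s,d_2)$. Hence both $s-1$ and $d_2-1$ are at most $(r-d_1)/2$, and the claim follows.

Summing the norms of the pieces and using $t^t\le(4r)^r$, we obtain for $r\le\Delta$
$$M^{r/2}\kappa_{j,r}\le(C\Delta^5\sqrt\delta)^r,\qquad\text{so}\qquad\varepsilon_\Delta\le\exp(C\Delta^6\sqrt\delta)-1. \tag{17}$$

Suppose first that $\bar g$ equals the inner maximum in (8). As $A\le K/\lambda$, we have $\delta\le C\ell M\bar g/K_s$. Then (9) and (17) give $\varepsilon_\Delta\le\gamma/6$ for small $c_0$.

Suppose instead that $\bar g=K$. Condition on the labels as well, assume the bound on $\|z_k\|$ in (4), and use the orthonormal vectors $z_k/\|z_k\|$ as coordinates. Then (15) holds with $b_{jk}$ in place of $b_{j,k(n)}$ and with $w_k=\|z_k\|/\|\theta\|$. We may take $D=\lambda/(C\ell)$, and (9) gives $qD\ge1$. The $b_{jk}$ are independent, so only the pattern $s=d=1$ survives, and (16) is at most $100t^{6t}g_0^{-r}$. Hence (17) holds with $\delta=1/g_0\le C\ell MK/K_s$. Again $\varepsilon_\Delta\le\gamma/6$.

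In both cases, Theorem 2 bounds the conditional error below by $(1-\gamma)q\|\theta\|^2$. Since $q\lambda K=(1-p)K_s$, averaging completes the proof. ∎

### D. Proof of Theorem 4

Assume (5) and (6) with $g=g^*$, and put $\epsilon=\ell^{-2}$. All estimates below hold w.o.p., and only polynomially many are used.

*Parameters.* Since $\ell^{21}<g^*\le\min(K,J_e)$,
$$m\ge\ell^4(K_s+K_0)/\nu,\qquad\alpha\sqrt\nu\le\epsilon,\qquad\sqrt{\nu/K}\le\epsilon,\qquad\nu^{-1/2}\le\epsilon. \tag{18}$$
If $K\le\ell^{20}\lambda$, then $g^*\le\ell^{10}\sqrt{J_e}$, so $\alpha\nu\le\epsilon$. If $K>\ell^{20}\lambda$, we claim that
$$\alpha\sqrt\lambda\le\epsilon,\qquad\alpha\nu\sqrt{\lambda/K}\le\epsilon,\qquad\alpha^4\nu^2\lambda^{3/2}K^{-1/2}\le\epsilon. \tag{19}$$
Either of the last two conditions in (11) gives $\lambda\le\ell^{-10}J_e$, which is the first inequality. The second follows from $g^*\le\sqrt{J_eK/\lambda}$. The left side of the third is
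$$\ell^{-20}(g^*/J_e)^2\lambda^{3/2}K^{-1/2}\le\ell^{-20}\min\Big\{\sqrt{\lambda K}/J_e,\ \sqrt{\lambda^3/K}\Big\}.$$
If $\lambda K>J_e^2$, then (11) forces $\lambda^2\le J_e$, and so $K>\lambda^3$. The minimum is therefore at most one.

*Screening.* Condition on the components $z_k$, assuming their bounds in (4). The remaining data of different sensors are then independent. We have $\big\|\,\|x_j\|\,\big\|_{L^{2\ell}}\le C\ell\sqrt{K_s+K_0}$. By Lemma 1 and (18), for fixed $h$ and each batch $i$,
$$\big\|\langle h,G_j^{(i)}-x_j\rangle\big\|_{L^{2\ell}}\le C\sqrt\nu\,\|h\|. \tag{20}$$
In particular, $G_j^{(1)}(n)$ has mean $p\theta(n)$ and $L^\ell$ norm at most $C\sqrt\nu$. By the Marcinkiewicz–Zygmund and Markov inequalities, the statistic in Step 1 is within $\alpha\sqrt\nu\le\epsilon$ of $\theta(n)$.

Thus $S$ contains every index with $\theta(n)\in[1+\epsilon,2-\epsilon]$, and only indices with $\theta(n)\in[1-\epsilon,2+\epsilon]$. Let $S_k=\{n\in S:k(n)=k\}$. Bernstein's inequality for the components, applied to these two ranges, gives
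$$|S_k|\asymp K,\qquad\sum_{n\in S_k}\theta(n)^2=(1+O(\epsilon))K'.$$
From now on all vectors are restricted to $S$, and $Z=[z_1\cdots z_\lambda]$.

*One update.* Define $\|h\|_*=\|Z^Th\|+\sqrt\nu\|h\|$. Each $\hat\Sigma$ has mean $ZZ^T$. The variable $\langle h,x_j-x_{j'}\rangle$ is subgaussian with parameter $C(\|Z^Th\|+\|h\|)$. Together with (20), this gives
$$\big\|\langle h,G_j^{(i)}-G_{j'}^{(i)}\rangle\big\|_{L^{2\ell}}\le C\sqrt\ell\,\|h\|_* .$$
Let $h$ and $v$ be determined by the components and the other groups. By Cauchy–Schwarz and Marcinkiewicz–Zygmund, $h^T(\hat\Sigma-ZZ^T)v$ has $L^\ell$ norm at most $C\ell^{5/2}J_e^{-1/2}\|h\|_*\|v\|_*$. So its modulus is at most $\alpha\|h\|_*\|v\|_*$.

For a vector $v$, put $c=c(v)=Z^Tv/K'$ and $\tau=\tau(v)=\|v\|_*/K'$. An update of $v$ therefore has the form
$$v^+=Zc+e,\qquad|\langle h,e\rangle|\le\alpha\tau\|h\|_* \tag{21}$$
for each such test vector $h$. The coordinate vectors have $*$-norm at most $C\sqrt\nu$, and the vectors $z_k/K'$ have $*$-norm at most $C$. Hence
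$$\|e\|_\infty\le C\alpha\sqrt\nu\,\tau,\qquad c_k(v^+)=(1+O(\epsilon))c_k+O(\alpha\tau). \tag{22}$$
Since $|S|\le C\lambda K$, it follows that
$$\tau(v^+)\le C\|c\|+C\big(\alpha\sqrt\lambda+\alpha\nu\sqrt{\lambda/K}\big)\tau. \tag{23}$$

Consider a run started at an index in $S_1$; the other components are treated in the same way. Positive rescalings of $v$ do not affect the output. After rescaling, the starting vector has $c=(1,0,\dots,0)$ and $\tau\le2\sqrt\nu$.

If $K\le\ell^{20}\lambda$, then by (22) the single update equals $z_1+O(\alpha\nu)$ in each entry. The output is then $S_1$. It remains to treat the case in which (19) holds.

Call $v$ *$\eta$-good* if, after a positive rescaling,
$$c_1=1,\qquad|c_k|\le\eta\quad(k\ne1),\qquad\alpha\tau\le\eta .$$
The starting vector is $\eta_0$-good, and $\eta_0\le2\epsilon$. Let $\eta=2^{-i}\eta_0$ with $0\le i\le R^*$, and put $\beta=1+\eta\sqrt\lambda$. As $\eta\ge\min(\eta_0,\lambda^{-1/2}/2)$, the bounds (18) and (19) give $\alpha\beta\le3\epsilon\eta$.

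*The $\ell$ updates.* We show that they take an $\eta$-good vector to one with
$$c_1=1+o(1),\qquad|c_k|\le C\eta\quad(k\ne1),\qquad\tau\le C\beta. \tag{24}$$
Let $C_1$ be a large constant, and let $\tau_t$ be the value of $\tau$ after $t$ updates. As long as $|c_1|\le2$ and $|c_k|\le C_1\eta$ for $k\ne1$, the bounds (19) and (23) give $\tau_t\le2^{-t}\tau_0+CC_1\beta$. Up to that time, therefore,
$$\sum_t\alpha\tau_t\le2\eta+O(C_1\ell\epsilon\eta)\le3\eta .$$
By (22) and $\ell\epsilon=o(1)$, the next iterate has $c_1=1+o(1)$ and $|c_k|\le C\eta$, with $C$ independent of $C_1$. Choosing $C_1>C$ closes the induction. Finally $2^{-\ell}\tau_0\le2^{-\ell}/\alpha\le1$, which proves (24).

*The squaring.* Let $v$ satisfy (24) with $i<R^*$, so that $\beta\le2\eta\sqrt\lambda$. Let $v'=Zc+e'$ and $v''=Zc+e''$ be its two updates, and let $u=v'\odot v''$ be their entrywise product. By (22), the entries of $e'$ and $e''$ are bounded by $\sigma=C\alpha\eta\sqrt{\nu\lambda}$. Also $\alpha\tau\le C\epsilon\eta$.

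Put $\gamma_k=\sum_{n\in S_k}\theta(n)^3/K'\asymp1$ and $h_k=z_k\odot v'/K'$. Applying (21) to $e'$ with the test vector $z_k\odot z_k/K'$ gives
$$\langle z_k,h_k\rangle=\gamma_kc_k+O(\epsilon\eta).$$
Since $h_k$ is supported on $S_k$, the second inequality of (19) gives
$$\|h_k\|_*\le C+C\sqrt{\nu/K}\,(1+\sigma)\le C.$$
The vector $h_k$ does not depend on the group that produces $v''$. So (21) applies to $e''$ with this test vector, and
$$c_k(u)=\langle h_k,v''\rangle=\gamma_kc_k^2+O(\epsilon\eta).$$
Thus $c_1(u)$ is positive and of order one, and $|c_k(u)|\le C\epsilon\eta$ for $k\ne1$.

On $S_k$ the entries of $u$ have modulus at most $C(c_k^2+\sigma^2)$. Hence $\|u\|\le C\sqrt K(\beta+\sqrt\lambda\,\sigma^2)$, and
$$\alpha\tau(u)\le C\alpha\beta+C\alpha^3\nu^{3/2}\lambda^{3/2}K^{-1/2}\eta^2\le C\epsilon\eta .$$
The last step uses $\eta\le2\alpha\sqrt\nu$ and the third inequality of (19). So $u$ is $(\eta/2)$-good.

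*The output.* After $R^*$ repetitions and $\ell$ more updates, (24) holds with $\beta\le2$. By (22), the last update equals $z_1+o(1)$ in each entry. The run outputs $S_1$. The distinct outputs of Step 3 are therefore exactly $S_1,\dots,S_\lambda$.

In Step 4, the average of the shared part of $x_j$ over $S_k$ is at least $1-\epsilon$ if $j\in\Pi_k$, and zero otherwise. The innovation contributes $o(1)$, because
$$\sum_{n:\,k(n)=k}|z_{i_j}(n)|\le C(KK_0/N+\ell)=o(K).$$
The rows of the fourth batch are independent of $S_k$, so by Lemma 1 the backprojection error is $O(\sqrt{\nu/K})$. Step 4 therefore returns the true sets $\Pi_k$. Since $g^*\le J_e\le\rho$, Step 5 recovers $X$ by Theorem 1. ∎

### E. Proof of Theorem 5

Assume (5) and (6) with $g=\min(K,\rho)$. Every label $k\ge1$ occurs between $\ell^2/2$ and $4\ell^2$ times in $W$ w.o.p. By (4), each $x_j$ has at most $C\ell^3(p\lambda+K_0)$ nonzero entries in $W$. Since $p\lambda=K_s/K$, separate Basis Pursuit on the windowed rows recovers all these entries.

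For $n\in W$, collect the sensors $j$ whose value $x_j(n)$ is nonzero and is also taken by another sensor. The amplitudes are continuous. So, almost surely on the event (12), this set is $Q_n=\Pi_{k(n)}\setminus I_n$ if $k(n)\ne0$, and is empty otherwise.

By (12), two nonempty sets $Q_n$ and $Q_{n'}$ share at least $0.95\rho$ sensors exactly when $k(n)=k(n')$. This groups the indices by label. A given sensor lies in $I_n$ for every index of a group with probability at most $(K_0/N)^{\ell^2/2}$. Hence the union of the sets $Q_n$ in each group is the corresponding $\Pi_k$ w.o.p.

Solving (7) with the unwindowed rows now recovers $X$, by the proof of Theorem 1. ∎
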